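# Learning in Society with Infinitely Many States

Claude

*Autonomous unpublished manuscript*

**Abstract**

Camargo (2006) shows that a population of bandit players with dispersed priors ends up on the best arm when each player sees the action of one random partner per period. His proof is an induction that starts from the lowest of finitely many possible payoffs. We ask for which sets of possible payoffs the conclusion is true. With countably many states, these are exactly the well-ordered sets. Every bounded set that contains an infinite decreasing sequence supports a two-armed bandit, a full-support distribution of priors, and an equilibrium in which, in infinitely many states, half of the population settles on the inferior arm. For two arms and arbitrary state spaces, we show that a one-sided bound on the dispersion of priors rules out such splits. This gives efficiency in the Bernoulli bandit with heterogeneous Beta priors.

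JEL Classification: C73, D82, D83.

Key words: Multi-Armed Bandit, Social Learning, Heterogeneous Priors, Confounded Learning.

## 1 Introduction

An agent who faces a multi-armed bandit alone may abandon the best arm for good (Rothschild 1974). Camargo (2006) shows that very little contact with others removes this risk. In his economy a continuum of agents face the same two-armed bandit, and each of them sees, once per period, the action of an anonymous random partner. If the distribution of priors has full support, the fraction of agents on the superior arm tends to one in every equilibrium.

His proof works upward through finitely many possible types. An arm of the worst type is dropped by everyone who learns that type. An agent who learns that his arm has the next worst type, and who sees the other arm survive, then drops his own, and so on. This paper asks whether the lowest rung is a convenience or a necessity. For which sets of possible payoffs does society learn? The question already arises for Bernoulli arms with Beta priors, where there is no next worst type. The usual substitute for induction, which compares the payoff of an agent with that of his imitator, needs a common prior.

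Our first result is that the order structure of the payoffs is decisive. Fix a bounded set $R$ and consider all bandits with countably many types whose expected rewards lie in $R$. Full support guarantees efficiency in all of them if, and only if, $R$ is well ordered. If it is not, we construct an equilibrium in which society splits in half forever. Everyone sees the split, and half of the agents are wrong about which side is mistaken. Changing the sign of the rewards in this economy, while keeping its priors and signals, makes every equilibrium efficient. The reason for the asymmetry is that an agent learns the value of the arm he keeps and not that of the arm he drops, so a split can only unravel from below.

Heterogeneous priors, which are the remedy for the Rothschild effect in Camargo's theorem, are also what sustains the split. Our second result says how much heterogeneity is safe. With two arms and any state space, society conforms as long as agents are not, on average, too much more pessimistic than some reference prior. The condition is needed only at points that the types of both arms approach from above. Optimism is unrestricted. For Beta priors with parameters at least one, an exponential moment on the number of prior failures suffices.

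The closest work is Camargo (2006) and its published version, Camargo (2014). The latter allows any number of arms and derives efficiency from conformity, a route that we also take.[1] With finitely many players and a common prior, conformity is studied by Aoyagi (1998), Rosenberg, Solan, and Vieille (2009), and Brânzei and Peres (2019). Bala and Goyal (1998) obtain efficiency from dispersed priors with boundedly rational agents. Cunha and Monte (2023) and Koh and Li (2026) study dispersed tastes instead. Our split is an instance of confounded learning in the sense of Smith and Sørensen (2000), although here all agents have the same preferences. The chain of states behind it is that of the exchange paradox, see Nalebuff (1989). The proof of our second result adapts the adding-up argument of no-trade theorems, see Milgrom and Stokey (1982), to unequal priors.

Sections 2 and 3 describe the model and its equilibria. Section 4 studies a single agent. Section 5 states the two theorems and proves their positive parts. Section 6 constructs the split, and Section 7 concludes. Two appendices contain the estimates used in the construction.

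*Conventions.* Measurable means Borel measurable, and $x^+=\max\{x,0\}$. A set of real numbers is well ordered if it contains no infinite strictly decreasing sequence. Such a set is countable.

[1] Our references to specific assumptions and results are to the 2006 version, the only one whose full text we have used.

## 2 The Model

Periods are $t=0,1,\dots$, agents are $i\in[0,1]$, and the common discount factor is $\beta\in(0,1)$. In each period an agent chooses one of $N$ arms, privately observes an outcome $y$ in a Polish space, and receives a bounded reward $r(j,y)$, where $j$ is his choice. He then observes the current choice of a random anonymous partner. As in Camargo (2006), everyone randomizes uniformly in period zero.

Arm $j$ has an unknown type $\theta_j$, common to all agents. Given the state $\theta=(\theta_1,\dots,\theta_N)$, the outcomes of arm $j$ are independent draws from a law that depends measurably on $\theta_j$. Distinct types of an arm have distinct expected rewards, so we identify a type with its expected reward. The set $\Theta_j$ of types is a bounded measurable subset of $\mathbb R$, and $\Theta=\Theta_1\times\dots\times\Theta_N$.

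There is a reference probability $\nu=\nu_1\times\dots\times\nu_N$ on $\Theta$. The prior of agent $i$ is
$$\pi^i(d\theta)=f^i_1(\theta_1)\cdots f^i_N(\theta_N)\,\nu(d\theta),$$
where $f^i_j:\mathbb R\to(0,\infty)$ is jointly measurable in $i$ and its argument. When $\Theta$ is countable, $\nu$ gives positive mass to every state, so "almost every state" means every state. We rule out ties.

ASSUMPTION 1. *$\nu(\theta_j=\theta_k)=0$ for all $j\ne k$.*

Priors are *rich* if, whenever $\nu(B)>0$ and $\epsilon>0$, a positive mass of agents has $\pi^i(B)>1-\epsilon$. For countable $\Theta$, priors have *full support* if every nonempty open set of product priors, in the total variation norm, is held by a positive mass of agents. This is Camargo's condition, and it implies richness.

The model departs from Camargo (2006) in that $\Theta$ may be infinite and there may be uncountably many distinct priors. Theorem 1(a) shows that the second change is harmless by itself.

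## 3 Preliminaries

Other agents matter only through the sequence $m=\{m_t\}$, where $m_t(j|\theta)$ is the fraction who choose $j$ in period $t$ and state $\theta$. We think of each agent as holding, for each arm, an infinite list of independent *draws*, which he reads in order as he uses that arm. His period $t$ partner chooses $j$ with probability $m_t(j|\theta)$. Given $\theta$, all draws and meetings are independent.

An *equilibrium* is a sequence $m$ and a measurable profile of behavior strategies with two properties. Almost every agent maximizes his expected discounted reward from period one on, given $m$ and his prior. Moreover,
$$m_t(j|\theta)=\int \Pr\nolimits^i_\theta(a_t=j)\,di,$$
where $a_t$ is the agent's choice in period $t$. Behavior after histories of probability zero plays no role.

An equilibrium is *conformist* if, in almost every state, $m_t(j|\theta)\to1$ for some arm $j$. It is *efficient* if, in almost every state, this holds for the best arm.

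## 4 The Individual Learning Problem

Fix any $m$ and an agent who responds optimally. Let $\mathcal F_t$ be generated by his history before period $t$ together with $a_t$, and let $\mathcal F_\infty$ be generated by all the $\mathcal F_t$.

### 4.1 A Bound on Behavior

Suppose there are two arms, $j$ and $k$, and put $V_t(j)=\mathrm E[(\theta_j-\theta_k)^+|\mathcal F_t]$. The following is the two-armed case of Theorem 1 in Camargo (2006).

**Lemma 1.** *Almost surely, if $a_t=k$ with $t\ge1$, then $V_t(k)\ge(1-\beta)V_t(j)$.*

**Proof:** Compared with choosing $j$ forever, the agent gains $V_t(k)-V_t(j)$ in period $t$ and, in expectation, at most $V_t(k)$ in each later period. The discounted total must be nonnegative. □

When $\Theta$ is countable and $\pi_t$ is the posterior, we call $W_t(\theta)=\pi_t(\theta)|\theta_1-\theta_2|$ the *stake* of $\theta$. Thus $V_t(j)$ is the total stake of the states in which $j$ is superior.

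### 4.2 Limit Behavior

**Lemma 2.** *For any $N$, the agent almost surely settles on one arm $a_\infty$, and $\mathrm E[\theta_{a_\infty}-\theta_k|\mathcal F_\infty]\ge0$ for all $k$.*

**Proof:** Let $Y_k=\mathrm E[\theta_k|\mathcal F_\infty]$ and $Y=\max_kY_k$. Given $\mathcal F_t$, the expected reward in any later period is at most $\mathrm E[Y|\mathcal F_t]$. Since the agent could move to any arm forever,
$$(1-\beta)\,\mathrm E[\theta_{a_t}|\mathcal F_t]+\beta\,\mathrm E[Y|\mathcal F_t]\ \ge\ \max_k \mathrm E[\theta_k|\mathcal F_t].$$
By martingale convergence, $Y_j=Y$ for every arm $j$ that is chosen infinitely often. The average reward from such an arm converges to $\theta_j$, so $Y_j=\theta_j$ as well. By Assumption 1 there is only one such arm. □

Now fix an equilibrium, and let $p^i(j|\theta)$ be the probability that agent $i$ settles on $j$ in state $\theta$. By Lemma 2 and Fubini's theorem, for almost every $\theta$,
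$$m_t(j|\theta)\to m_\infty(j|\theta)=\int p^i(j|\theta)\,di .$$
Write $m_\infty(\theta)$ for the vector of limit shares.

**Lemma 3.** *For every optimizing agent $i$, all $j\neq k$, and every measurable $g\ge0$,*
$$\int g(\theta_j,m_\infty(\theta))\,(\theta_k-\theta_j)^+p^i(j|\theta)\,d\pi^i\ \le\ \int g(\theta_j,m_\infty(\theta))\,(\theta_j-\theta_k)^+p^i(j|\theta)\,d\pi^i. \tag{1}$$

**Proof:** By the strong law of large numbers, the empirical distribution of the partners' choices converges to $m_\infty(\theta)$. On $\{a_\infty=j\}$ the agent also learns $\theta_j$. Hence $g(\theta_j,m_\infty(\theta))I_{\{a_\infty=j\}}$ is almost surely equal to an $\mathcal F_\infty$-measurable variable. Lemma 2 gives (1) for bounded $g$, and monotone convergence gives the rest. □

**Lemma 4.** *If priors are rich, every conformist equilibrium is efficient.*

**Proof:** Otherwise there are an arm $j$, a number $c>0$, and a set $B$ with $\nu(B)>0$ on which $m_\infty(j|\theta)=0$ and $\theta_j\ge\theta_k+c$ for all $k\ne j$. For almost every $i$, $p^i(j|\theta)=0$ almost everywhere on $B$. If $D$ bounds all differences between types, Lemma 2 gives
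$$0\le \mathrm E^i[\theta_{a_\infty}-\theta_j]\le -c\,\pi^i(B)+D(1-\pi^i(B)).$$
This fails when $\pi^i(B)$ is close to one. □

## 5 Long Run Behavior

### 5.1 Countably Many States

**Theorem 1.** *Let $R\subset\mathbb R$ be bounded and let $\beta\in(0,1)$.*

*(a) Suppose $R$ is well ordered. For any $N$ and any bandit with types in $R$, every equilibrium is conformist. If priors have full support, every equilibrium is efficient.*

*(b) Suppose $R$ is not well ordered. Then there are a two-armed bandit with countably many types, all in $R$, priors with full support, and an equilibrium such that, in infinitely many states, exactly half of the population settles on the inferior arm.*

Part (b) is proved in Section 6. Part (a) is a short form of Camargo's argument from the lowest type.

**Proof of Theorem 1(a):** Let $E$ be the set of states in which at least two arms have positive limit shares, and suppose it is nonempty. Among the pairs $(\theta,j)$ with $\theta\in E$ and $m_\infty(j|\theta)>0$, take one with $\theta_j$ minimal. Take $k\ne j$ with $m_\infty(k|\theta)>0$.

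Apply (1) with $g$ the indicator of the point $(\theta_j,m_\infty(\theta))$. Any state $\theta'$ selected by $g$ lies in $E$ and has $m_\infty(k|\theta')>0$. So $\theta'_k>\theta'_j$, by minimality and Assumption 1, and the right side of (1) is zero. The left side is positive for the positive mass of agents with $p^i(j|\theta)>0$. This contradiction proves conformity, and Lemma 4 gives efficiency. □

### 5.2 General State Spaces

Let $N=2$. Call $v\in\mathbb R$ *critical* if $\nu_1$ and $\nu_2$ both give positive mass to $(v,v+\epsilon)$ for every $\epsilon>0$. Priors are *tame at $v$* if there are $\epsilon>0$ and a bounded nondecreasing function $\psi$ on $(v,v+\epsilon)$ such that, for $j=1,2$,
$$\int\left(\frac{f^i_j(x)}{f^i_j(y)}-1\right)^+di\ \le\ \psi(y)-\psi(x)\qquad\text{whenever } v<x<y<v+\epsilon. \tag{2}$$
An agent contributes to (2) only where he shifts weight toward lower types, relative to $\nu$. A common prior is tame everywhere, since it can serve as $\nu$.

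**Theorem 2.** *Suppose $N=2$ and priors are tame at every critical point. Then every equilibrium is conformist. If priors are also rich, every equilibrium is efficient.*

An agent knows the type of the arm he keeps, so his inequality (1) can be reweighted by any function of that type. We choose weights that cancel most of his prior and favor low types strongly enough to absorb the rest. The inequalities of different agents can then be added.

**Proof:** Suppose that for some $c>0$ the set $E=\{\theta:c\le m_\infty(1|\theta)\le1-c\}$ has positive measure. Write $x=\min\{\theta_1,\theta_2\}$ and $y=\max\{\theta_1,\theta_2\}$, and let $v$ be the essential infimum of $x$ on $E$. Throughout, $k$ is the arm other than $j$.

We first show that $v$ is critical. Suppose a set $J$ is such that $\theta_k\ge\theta_j$ almost everywhere on $E\cap\{\theta_j\in J\}$. Applying (1) to the indicator of this event shows that $p^i(j|\theta)=0$ almost everywhere on it, for almost every $i$. Since $m_\infty(j|\theta)\ge c$ on $E$, the event is null. Taking $J=\{v\}$, we get $x>v$ almost everywhere on $E$. If $\nu_k((v,v+\epsilon))=0$ for some $k$ and $\epsilon$, then $\theta_k\ge v+\epsilon$ almost everywhere on $E$. Taking $J=(-\infty,v+\epsilon)$ gives the same bound for $\theta_j$, against the definition of $v$.

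Now take $\epsilon$ and $\psi$ as in (2). We may assume that $\psi$ is strictly increasing. Let $\varphi=e^{-3\psi/c}$ on $(v,v+\epsilon)$ and $\varphi=0$ elsewhere. For agent $i$ and arm $j$, use (1) with
$$g=\frac{I_E\,\varphi(\theta_j)}{m_\infty(j|\theta)\,f^i_1(\theta_j)\,f^i_2(\theta_j)} .$$
Integrating over $i$ and adding over $j$ yields
$$\int_E(y-x)\,\varphi(x)\,\alpha^-\,d\nu\ \le\ \int_E(y-x)\,\varphi(y)\,\alpha^+\,d\nu. \tag{3}$$
Here $\alpha^-$ and $\alpha^+$ are the values, for the inferior and the superior arm $j$ respectively, of the positive quantity
$$\int\frac{f^i_k(\theta_k)}{f^i_k(\theta_j)}\,\frac{p^i(j|\theta)}{m_\infty(j|\theta)}\,di .$$

Consider a state in $E$ with $v<x<y<v+\epsilon$, and let $D=(\psi(y)-\psi(x))/c>0$. The weights $p^i(j|\theta)/m_\infty(j|\theta)$ integrate to one and are at most $1/c$. By (2), the weighted average of $f^i_k(x)/f^i_k(y)$ is at most $1+D\le e^D$. Hence $\alpha^+\le e^D$ and, by Jensen's inequality, $\alpha^-\ge e^{-D}$. Since $\varphi(x)=e^{3D}\varphi(y)$, the left integrand in (3) strictly exceeds the right one.

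The same is true when $v<x<v+\epsilon\le y$, because the right integrand is then zero. Both vanish when $x\ge v+\epsilon$. The right side of (3) is finite because $\psi$ is bounded, and $E\cap\{x<v+\epsilon\}$ has positive measure. This contradicts (3). So the equilibrium is conformist, and Lemma 4 completes the proof. □

**Corollary 1.** *Consider two Bernoulli arms with success probabilities in $(0,1)$. Suppose agent $i$ has the prior $\mathrm{Beta}(a^i_j,b^i_j)$ on arm $j$, where $a^i_j,b^i_j\ge1$ and $\int e^{\kappa b^i_j}di<\infty$ for some $\kappa>0$. Then every equilibrium is conformist. If each quadruple of positive integers is the parameter vector of a positive mass of agents, every equilibrium is efficient.*

**Proof:** Let $\nu$ be Lebesgue measure, so that the critical points are those of $[0,1)$. For $x<y$ put $D=\log\frac{1-x}{1-y}$. Then $f^i_j(x)/f^i_j(y)\le e^{b^i_jD}$. On a short enough interval $(v,v+\epsilon)$ we have $D\le\kappa$, so convexity gives $e^{bD}-1\le(D/\kappa)e^{\kappa b}$. Thus (2) holds with $\psi$ a multiple of $-\log(1-x)$.

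For richness, let $(x_1,x_2)\in(0,1)^2$ be a Lebesgue density point of $B$, and consider the parameters $(\lceil nx_j\rceil,\lceil n(1-x_j)\rceil)$. By Chebyshev's inequality, this prior puts mass $O(L^{-2})$ outside the square of side $L/\sqrt n$ centered at the point. By Stirling's formula its density is $O(n)$. For fixed $L$, the part of the square outside $B$ has area $o(1/n)$. Hence the prior probability of $B$ tends to one. □

## 6 A Divided Society

We now prove Theorem 1(b). Take a decreasing sequence of payoffs and assign its terms alternately to the two arms. Let $s_n$ be the state formed by terms $n$ and $n+1$. Suppose that the population is split evenly in all these states, so that meetings do not tell them apart. An agent who knows that his arm has payoff number $n+1$ is wrong in $s_n$ and right in $s_{n+1}$. He stays if the stake of $s_{n+1}$ is much larger than that of $s_n$.

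Stakes are summable, so no agent can hold this view for every $n$. He can, however, hold it for two values of $n$ out of three, and different agents can skip different values. If the superior arm reveals its type on the first trial with probability $1/4$, the mass of agents who go wrong is then about $\frac23\cdot\frac34=\frac12$.

An approximate split is not enough, since any lasting difference between the shares in $s_n$ and $s_{n+1}$ would be detected. The shares must converge to exactly one half, and quickly, even though full support brings in agents with all kinds of priors. We obtain this from a fixed point.

### 6.1 The Economy

*Constants.* Let $\lambda=0.97$, $\delta=10^{-4}$, and $M=3\cdot10^5$. Choose $T\ge2$ and then $\eta\in(0,0.01)$ with $2(0.76^T+2T\eta)\le\delta/4$. Let $\gamma_1=0.4$ and $\gamma_t=\eta^T\gamma_1\cdots\gamma_{t-1}/20$ for $2\le t\le T$. The number $\Lambda$ is sufficiently large given these constants and $\beta$. Put $\epsilon_t=\min\{\delta,\Lambda^5\lambda^t\}$. Since $\sum_t\epsilon_t\le165\,\delta\log\Lambda+O(1)$, we may assume that
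$$5\sum\nolimits_t\epsilon_t\le\tfrac12\log\Lambda. \tag{4}$$

*Types.* The set $R$ contains a strictly decreasing sequence with some limit $v$. Pass to a subsequence $v+z_1>v+z_2>\cdots$ whose ratios $G_n=z_n/z_{n+1}$ satisfy $G_1\ge\Lambda^7$ and $G_{n+1}\ge\Lambda^7G_n$. We call $n$ the *rank* of the type $v+z_n$, so a smaller rank is better. Arm 1 has the odd ranks and arm 2 the even ranks. We write a state as a pair of ranks.

The *ladder* consists of the states $s_n=\{n,n+1\}$ with $n\ge11$. A state is *close* if both ranks are at least 11 and they differ by at most 7.

*Outcomes.* An outcome is either a *prize* $n\ge1$ or a *report* $\ell\ge3$. Let
$$S_\ell=\{\ell,\ell+8\}\ \text{ for }3\le\ell\le10,\qquad S_\ell=\{\ell,\ell+2,\ell+8\}\ \text{ for }\ell\ge11.$$
An arm of rank $n$ yields prize $n$ with probability $q_n$. For each of the at most two $\ell\ne n$ with $n\in S_\ell$, it yields the *false* report $\ell$ with probability $\eta$. Otherwise it yields report $n$. So a prize reveals the rank, and report $\ell$ shows that the rank lies in $S_\ell$. Two different reports also reveal the rank, as two of the sets $S_\ell$ share at most one element.

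We set $q_1=q_2=1$ and $q_n=0.9$ for $3\le n\le10$. The sequence $q=(q_n)_{n\ge11}$ will be chosen in $\mathcal Q=\prod_{n\ge11}[0.24,0.26]$. Every positive outcome probability is at least $\eta$. Prize $n$ pays $v+z_n/q_n$ and reports pay $v$, so rewards are bounded and have the right means.

*Priors.* Agents belong to countably many classes. Each class has a positive weight function $w$, and its members have a parameter $u$ that is uniform on $[0,1]$. An agent's prior on each arm gives rank $n$ a probability proportional to $w(n)e^{-un}$.

There is one *fringe* class for each positive rational-valued $w$ with $w(n)=2^{-n}$ for all large $n$. Their priors at $u=0$ are dense and depend continuously on $u$, so any positive masses give full support. The masses are fixed in Lemma 6 and add up to at most $\delta/4$.

The rest of the population is divided equally among the *main* classes $c=0,\dots,M-1$. For class $c$, the *phase* of $n$ is $n+c$ modulo 3, and $\rho(n)=n-2M\lfloor(n+c)/M\rfloor$. Set $w(1)=w(2)=\Lambda^{2M}$ and, for $n\ge3$,
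$$w(n)=\begin{cases}\Lambda^{\rho(n)}&\text{in phase }2,\\ w(n+2)\,z_{n+2}/z_n&\text{in phase }0,\\ w(n+2)\,z_{n+1}/(\Lambda z_n)&\text{in phase }1.\end{cases}$$
Explicitly, $w(n)=\Lambda^{\rho(n+2)}/(G_nG_{n+1})$ in phase 0 and $w(n)=\Lambda^{\rho(n+4)-1}/(G_nG_{n+2}G_{n+3})$ in phase 1. Since $\rho(n)\le2M-n$ and $\rho(n+6)\le\rho(n)+6$, for $n\ge3$ we have
$$w(n)\le\Lambda^{2M-n}\qquad\text{and}\qquad w(n+6)\le\Lambda^6w(n). \tag{5}$$
The growth of $G_n$ also gives $w(n+6)\le w(n)$ in phases 0 and 1, and $w(n+8)\le w(n+2)\le w(n)$ in phase 2. It follows that, in every phase,
$$w(a)z_a\le w(\ell)z_\ell\qquad\text{for all }a\in S_\ell. \tag{6}$$

A main class is *regular at* $\ell$ if $\rho(\ell+8)=\rho(\ell+2)+6$. For each $\ell$, all but six classes are regular. Let the *mode* $\ell^*$ maximize $w$ on $S_\ell$, and define the *score* $\sigma(\ell)=w(\ell)z_\ell/w(\ell^*)$. The score is, roughly, the expected value of $z$ after report $\ell$. For $\ell\ge11$ and a class regular at $\ell$, the inequalities above give the following table.

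| Phase of $\ell$ | Mode $\ell^*$ | Score $\sigma(\ell)$ | $w(\ell)z_\ell\,/\,(w(\ell+2)z_{\ell+1})$ |
|---|---|---|---|
| 0 | $\ell+8$ | $z_{\ell+2}/\Lambda^6$ | at most $1/\Lambda$ |
| 1 | $\ell+2$ | $z_{\ell+1}/\Lambda$ | $1/\Lambda$ |
| 2 | $\ell$ | $z_\ell$ | at least $\Lambda$ |

Regularity is used only for the mode and the score in phase 0. Notice that three consecutive ranks with phases 0, 1, 2 receive scores in the reverse of their true order.

### 6.2 Best Responses

Let $\mathcal K$ be the set of sequences $m$ such that:

- **(K1)** $m_0\equiv1/2$, and $m_1(j|\theta)\ge0.4$ for both $j$ when both ranks are at least 3.
- **(K2)** On the ladder, $|m_t(j|\theta)-1/2|\le\epsilon_t$ for $t\ge1$.
- **(K3)** Off the ladder, the superior arm has share at least $0.8$ for $t\ge2$.
- **(K4)** In close states, $m_t(j|\theta)\ge\gamma_t$ for both $j$ and $1\le t\le T$.

This set is nonempty, convex, and compact in the product topology. By (K2), the period $t$ meeting changes the log-likelihood ratio of two ladder states by at most $5\epsilon_t$. Hence, by (4),
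$$\text{all meetings together change the odds of two ladder states by a factor of at most }\Lambda^{1/2}. \tag{7}$$

Fix $(m,q)\in\mathcal K\times\mathcal Q$. Let meetings be drawn from $m$ and let almost all agents respond optimally. Denote by $P_t(j|\theta)$ the resulting fraction who choose $j$. It has a limit $P_\infty(j|\theta)$ by Lemma 2. The next two lemmas are proved in Appendices A and B.

**Lemma 5.** *The sequence $P$ satisfies (K1) and (K3), and it satisfies (K4) off the ladder. In a ladder state $s_n$ we have $|P_1-1/2|\le\delta$ and $|P_t-P_\infty|\le\delta$ for $t\ge2$. The limit share of the inferior arm in $s_n$ is within $2\delta$ of $\frac23(1-q_n)$.*

**Lemma 6.** *The fringe masses can be chosen, independently of $(m,q)$ and of the optimal strategies, so that $|P_t-P_\infty|\le\Lambda^5\lambda^t$ in every ladder state and for all $t\ge2$.*

Lemma 5 says that nearly all agents follow their scores. The difficulty in Lemma 6 is a feedback. Small deviations from one half make meetings informative, which makes nearly indifferent agents switch, which creates new deviations. The parameter $u$ ensures that few agents are nearly indifferent.

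### 6.3 Equilibrium

We use the Kakutani–Fan–Glicksberg theorem: a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space into itself has a fixed point if it has a closed graph and nonempty convex values. See Aliprantis and Border (1999).

**Proof of Theorem 1(b):** Describe a strategy by its realization plan. This assigns to each private history and action the product of the probabilities with which the agent takes that action and his earlier ones. There are countably many histories. A plan for a class is therefore a countable family of $[0,1]$-valued functions of $u$, subject to linear constraints. With the weak\* topology of $L^\infty[0,1]$ in each coordinate, the profiles of plans form a compact, convex, metrizable set.

In a given state only finitely many histories of length $t$ can occur. The probability of choosing $j$ in period $t$ is thus a finite linear combination of coordinates of the plan, with coefficients that are polynomials in $(m,q)$. It follows that $P_t(j|\theta)$ and the average payoff of each class are affine in the profile and jointly continuous in the profile and $(m,q)$. So the profiles that maximize every class's average payoff form a nonempty convex set, and this correspondence has a closed graph in $(m,q)$. Optimal plans can be selected measurably in $u$, by the measurable maximum theorem. Hence these are exactly the profiles in which almost every agent optimizes.

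To each such profile associate a pair $(m',q')$. Put $m'=P$, except that for $t\ge2$ and $n\ge11$,
$$m'_t(j|s_n)=\tfrac12+P_t(j|s_n)-P_\infty(j|s_n).$$
Let $\zeta_n$ be the limit share of the inferior arm in $s_n$, and put $q'_n=q_n+\zeta_n-\tfrac12$.

By Lemmas 5 and 6, $m'\in\mathcal K$, since on the ladder (K4) follows from (K2). By Lemma 5, $|q'_n-\frac14|\le\frac13|q_n-\frac14|+2\delta$, so $q'\in\mathcal Q$. The resulting correspondence from $\mathcal K\times\mathcal Q$ into itself has nonempty convex values. Its graph is closed because, by Lemma 6, $P_t\to P_\infty$ on the ladder uniformly over $(m,q)$ and optimal profiles.

At a fixed point, $q'=q$ gives $\zeta_n=1/2$ for all $n\ge11$. Then $m=m'=P$. So $m$ and the corresponding profile form an equilibrium of the bandit with prize probabilities $q$. In every ladder state, half of the population settles on the inferior arm. □

The same argument shows that an equilibrium exists in the setting of Corollary 1. Let $i$ play the role of $u$, let $m_t(1|\cdot)$ range over the $[0,1]$-valued polynomials of degree at most $2^t-1$, and take $m'=P$.

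## 7 Conclusion

With countably many states, dispersed priors and anonymous meetings guarantee that society finds the best arm exactly when the possible payoffs are well ordered. Otherwise, some restriction on how agents disagree is needed. With two arms it suffices to bound their relative pessimism near the points that payoffs approach from above.

Two questions remain open. The prize probabilities in Section 6 are chosen to make the split exact, and we do not know whether splits can survive small changes in the primitives. We also do not know whether Theorem 2 extends to three arms. There, an agent's prior about a third arm affects how he reads the shares of the other two, and our reweighting does not remove that effect.

## References

[1] ALIPRANTIS, C. and K. BORDER (1999). *Infinite Dimensional Analysis*, 2nd Edition. Berlin: Springer.

[2] AOYAGI, M. (1998). "Mutual Observability and the Convergence of Actions in a Multi-Person Two-Armed Bandit Model", *Journal of Economic Theory*, **82**, 405–424.

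[3] BALA, V. and S. GOYAL (1998). "Learning from Neighbours", *Review of Economic Studies*, **65**, 595–621.

[4] BRÂNZEI, S. and Y. PERES (2019). "Multiplayer Bandit Learning, from Competition to Cooperation", arXiv:1908.01135.

[5] CAMARGO, B. (2006). "Learning in Society", working paper, University of Western Ontario, July 3.

[6] CAMARGO, B. (2014). "Learning in Society", *Games and Economic Behavior*, **87**, 381–396.

[7] CUNHA, D. and D. MONTE (2023). "Diversity Fosters Learning in Environments with Experimentation and Social Learning", MPRA Paper 117095.

[8] KOH, A. and R. LI (2026). "Balanced Social Learning", arXiv:2610.25814.

[9] MILGROM, P. and N. STOKEY (1982). "Information, Trade and Common Knowledge", *Journal of Economic Theory*, **26**, 17–27.

[10] NALEBUFF, B. (1989). "The Other Person's Envelope Is Always Greener", *Journal of Economic Perspectives*, **3**(1), 171–181.

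[11] ROSENBERG, D., E. SOLAN, and N. VIEILLE (2009). "Informational Externalities and Emergence of Consensus", *Games and Economic Behavior*, **66**, 979–994.

[12] ROTHSCHILD, M. (1974). "A Two-Armed Bandit Theory of Market Pricing", *Journal of Economic Theory*, **9**, 185–202.

[13] SMITH, L. and P. SØRENSEN (2000). "Pathological Outcomes of Observational Learning", *Econometrica*, **68**, 371–398.

## Appendix A

**Proof of Lemma 5:** Let the true state be $\{n,n+d\}$, with $d\ge1$ odd. Denote the superior arm by $A$ and the inferior arm by $B$. A rank or a state is *possible* if it is consistent with the draws the agent has seen.

(A) *Period one.* By (5), a main agent's prior gives probability at least $1-1/\Lambda$ to the best rank of arm $k$, which is rank $k$. Suppose he starts with $j\ne k$ and does not draw prize 1. He then knows that the rank of $j$ exceeds $k$. So $V_1(k)\ge(1-1/\Lambda)z_k/2$ and $V_1(j)\le z_k/\Lambda$, and he switches by Lemma 1. If he draws prize 1, he keeps arm 1 forever. This proves (K1) and the bound on $P_1$.

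(B) *States with $n\le10$.* Suppose a main agent's first draw on $A$ is a prize and his first draw on $B$ is not false. By (A), he knows by period two that $A$ is superior, and he chooses it from then on. Such agents have mass at least $0.9(1-2\eta)(1-\delta)>0.8$, which gives (K3). From now on $n\ge11$, so all main agents try both arms in periods zero and one.

(C) *A comparison.* Define the *size* of a state $\{a,b\}$ with $a<b$ as $w(a)w(b)z_a$. Let $2\le t\le T$. We claim that a main agent chooses $j$ in period $t$ if there is a possible state $\theta^*$ such that:

1. arm $j$ is superior in $\theta^*$;
2. each of his past meetings has probability at least $\gamma_T$ in $\theta^*$;
3. the size of $\theta^*$ is at least $\Lambda$ times that of any possible state in which the other arm $k$ is superior.

Indeed, at most nine states are possible, and their factors $e^{-u(a+b)}$ differ by a ratio of at most $e^{16}$. The payoff gap in $\{a,b\}$ lies between $z_a/2$ and $z_a$. The history has likelihood at least $(\eta\gamma_T)^T$ in $\theta^*$ and at most one elsewhere. Hence
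$$V_t(k)/V_t(j)\le18e^{16}(\eta\gamma_T)^{-T}/\Lambda<1-\beta,$$
and Lemma 1 applies. By (K4), condition 2 holds whenever $\theta^*$ is close.

(D) *Ordinary agents.* Call a main agent *ordinary* if his class is regular at $n$ and the first $T$ draws on each of his lists contain a prize and no false report. All other agents, including the fringe, have mass at most $\delta/4+6/M+\delta/4<\delta$. Through period $T$, for an ordinary agent, the possible ranks of an arm of true rank $\ell$ form either $S_\ell$ or $\{\ell\}$. In the second case we take its mode to be $\ell$ and its score to be $z_\ell$.

Suppose first that $d\ge3$, or that $n$ has phase 2, or that the first draw on $A$ is a prize. By the table, the score of $A$ is at least $\Lambda z_{n+d}$. If $B$ is superior in some possible state, take such a state of largest size. In it $A$ has rank $a$ and $B$ has rank $b$, with $n+d\le b<a\le n+8$. Its size is
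$$w(a)w(b)z_b\le w(n^*)w(b)z_{n+d}\le w(n)w(b)z_n/\Lambda .$$
The state $\{n,b\}$ is possible and close, so (C) applies. If $B$ is superior in no possible state, Lemma 1 applies directly. Either way, the agent chooses $A$ in periods $2,\dots,T$. By then he knows that $A$ has rank $n$ and that $B$ has a larger rank, so he keeps $A$ forever. This completes the proof of (K3).

In the remaining case $d=1$, the phase of $n$ is 0 or 1, and the first draw on $A$ is report $n$. Let $b^*$ and $\sigma_B$ be the mode and score of $B$. By the table, $\sigma_B\ge\Lambda\sigma(n)$. By (6), a possible state in which $A$ is superior has size at most
$$w(n)z_nw(b^*)=\sigma(n)\,w(n^*)w(b^*).$$
The state $\{n+1,n^*\}$ is possible and close, $B$ is superior in it, and its size is $\sigma_B\,w(n^*)w(b^*)$. By (C), the agent chooses $B$ in periods $2,\dots,T$, and so he learns its rank.

After that, $s_n$ is the only possible state in which $A$ is superior. As long as the agent does not return to $A$, the last column of the table and (7) give
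$$W_t(s_n)/W_t(s_{n+1})\le2e^2\eta^{-1}\Lambda^{-1/2}<1-\beta .$$
By Lemma 1 he keeps $B$ forever.

Thus, in $s_n$, ordinary agents never change the choice they make in period two. They choose $B$ exactly when $n$ has phase 0 or 1 and their first draw on $A$ is not a prize. Among main agents this event has probability $\frac23(1-q_n)$. The claims about ladder states follow.

(E) *Condition (K4) off the ladder.* By (K1) and (K3), only arm $B$ and periods $2\le t\le T$ need attention. Here $d\in\{3,5,7\}$. Let $\ell=n+d-8$, so that $3\le\ell<n$. Consider a main agent for whom:

- $\ell$ has phase 2;
- the first draw on $A$ is a prize;
- the first $T$ draws on $B$ are all report $\ell$;
- the partners in periods $1,\dots,t-1$ all choose $B$.

Such agents have mass at least $(1-\delta)\cdot\frac13\cdot0.24\,\eta^T\gamma_1\cdots\gamma_{t-1}\ge\gamma_t$.

Take $\theta^*=\{\ell,n\}$, in which $B$ is superior. By (K1)–(K3), each of the agent's meetings has probability at least $0.4$ in $\theta^*$. Since $\ell$ maximizes $w$ on $S_\ell$, a possible state in which $A$ is superior has size at most $w(\ell)w(n)z_n\le w(\ell)w(n)z_\ell/\Lambda$. By (C), he chooses $B$ in period $t$. □

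## Appendix B

**Proof of Lemma 6:** Fix a ladder state $\theta=s_n$ and a class. Probabilities refer to an agent drawn from this class, in state $\theta$. The letter $C$ denotes constants that depend only on $\beta$.

(A) *Reduction to departures.* An arm is *open* in period $t$ if it has paid no prize before $t$. There is a *departure at $t$* if the agent chooses an arm that is not open in period $t$, and an open arm in period $t+1$. Let $d_t$ be the probability of this event. Let $b_t$ be the probability of choosing an open arm in period $t$. Every draw is a prize with probability at least $0.24$, so
$$b_{t+1}\le0.76\,b_t+0.76^t+d_t .$$
The three terms cover, in order, staying on an open arm, switching when both arms are open in period $t$, and departing.

An agent who knows both ranks always chooses the superior arm. Hence $\Pr(a_t\ne a_{t+1})\le b_t+b_{t+1}$. Therefore, for any $D\ge1$,
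$$d_t\le D\lambda^t\ \text{ for all }t\ge2\quad\Longrightarrow\quad\Pr(a_t\ne a_\infty)\le CD\lambda^t\ \text{ for all }t. \tag{B.1}$$

At a departure, let $j$ be the arm that has paid a prize, $\kappa$ its rank, and $k$ the open arm. Let $O_s$ be the total stake of the states off the ladder in period $s$, divided by that of the states on it. A departure at $t$ is *clean* if $O_t\le\lambda^t$ and $O_{t+1}\le\lambda^t$.

(B) *States off the ladder fade.* Let $\theta'$ be off the ladder. Let $Z_s(\theta')$ be the likelihood ratio of $\theta'$ to $\theta$ based only on the meetings before period $s$. By (K2) and (K3), for $s\ge2$,
$$\sqrt{m_s(1|\theta)m_s(1|\theta')}+\sqrt{m_s(2|\theta)m_s(2|\theta')}\le0.95 .$$
The corresponding sum is at most one for any other observation. So from period two on,
$$0.95^{-s}Z_s(\theta')^{1/2}\quad\text{and}\quad0.95^{-s}\big(W_s(\theta')/W_s(\theta)\big)^{1/2}\quad\text{are supermartingales.} \tag{B.2}$$
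Since $0.95\le\lambda^{3/2}$, Markov's inequality gives, for every $D>0$,
$$\Pr\big(DZ_s(\theta')\ge\lambda^s\big)\le CD^{1/2}\lambda^s. \tag{B.3}$$
In the same way,
$$\Pr(O_s\ge\lambda^s)\le C\lambda^s\sup_u\sum\nolimits_{\theta'}\big(W_0(\theta')/W_0(\theta)\big)^{1/2}. \tag{B.4}$$
For a fringe class the supremum in (B.4) is finite, but it depends on $n$. We next obtain a bound that does not.

(C) *Departures that are not clean.* Suppose that the agent surely tries both arms in periods zero and one, and that $w(\ell+8)\le\Gamma w(\ell+2)$ for all $\ell\ge3$, where $\Gamma\ge1$. We show that departures at $t\ge2$ that are not clean have probability at most $C(\Gamma\Lambda)^{1/2}\lambda^t$.

At a departure the agent does not know which arm is superior. So all his draws on $k$ are the same report $\ell$, and $S_\ell$ contains ranks on both sides of $\kappa$. The true rank of $k$ is $\kappa\pm1$, lies in $S_\ell$, and is at least 11. Hence $\kappa\in\{\ell+1,\ell+3,\ell+7\}$, and $\ell\ge11$ in the first two cases.

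In these two cases let $\theta'=\{\kappa,\ell+8\}$, which is off the ladder, and $\theta''=\{\kappa,\ell+2\}$, which is on it. Ranks $\ell+2$ and $\ell+8$ produce report $\ell$ with the same probability. By (7), for $s=t$ and $s=t+1$,
$$W_s(\theta')/W_s(\theta'')\le2\Gamma\Lambda^{1/2}Z_s(\theta').$$
If $\kappa=\ell+1$, then $\theta'$ is the only possible state off the ladder, so this ratio bounds $O_s$. If $\kappa=\ell+3$, then $\theta'$ is the only possible state in which $j$ is superior. Choosing $j$ in period $t$ then requires the ratio to be at least $1-\beta$. Given $n$, there are at most four candidates for $\theta'$, so (B.3) gives the required bound in both cases.

Now let $\kappa=\ell+7$. Then $\theta$ is the only possible state in which $j$ is superior. There are at most two other possible states, and they are off the ladder. Let $\tau$ be the first period, from two on, in which the agent chooses an arm that is not open. If $\tau>s$, at most two of his draws in periods $2,\dots,s$ are prizes. So $\Pr(\tau>s)\le Cs^2\,0.76^s$ and $\mathrm E[0.95^{-\tau}]\le C$.

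At the departure under study we have $\tau\le t$, the agent chose $j$ in period $\tau$, and the possible states were then the same. Apply Lemma 1 in periods $\tau$ and $t+1$. For one of the other possible states $\theta'$, the ratio $W_s(\theta')/W_s(\theta)$ is at most $1/(1-\beta)$ at $s=\tau$ and at least $(1-\beta)/2$ at $s=t+1$. By (B.2) and Markov's inequality, conditionally on $\mathcal F_\tau$, this has probability at most $C\,\mathrm E[0.95^{t+1-\tau}]\le C\lambda^t$. The claim follows.

The hypotheses of this step hold for main classes with $\Gamma=\Lambda^6$, by (5) and step (A) of Appendix A. For a fringe class, the condition on $w$ holds for some finite $\Gamma$. Its members also try both arms when $n$ is large. Indeed, the first draw shows that the arm tried has rank at least $n-8$, while the other arm has its best rank with a probability bounded below uniformly in $u$, so Lemma 1 forces a switch. For the finitely many remaining $n$ we use (B.4).

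Thus departures that are not clean have probability at most $C\Lambda^4\lambda^t$ in a main class. In a fringe class they have probability at most $D\lambda^t$, where $D$ depends on the class but not on $n$, $m$, $q$, or the strategies.

(D) *Clean departures.* We may assume that $\lambda^t\le(1-\beta)/2$, since otherwise any probability is at most $C\lambda^t$. The only ladder states that can be possible are $H=\{\kappa-1,\kappa\}$, where $k$ is superior, and $L=\{\kappa,\kappa+1\}$, where $j$ is superior. Let $x_s$ be the share of $H$ in the total stake of the ladder states, with $x_s=0$ if $H$ is off the ladder. Let $X_s=\log(x_s/(1-x_s))$.

At a clean departure, Lemma 1 gives
$$(1-\beta)x_t\le1-x_t+\lambda^t\qquad\text{and}\qquad(1-\beta)(1-x_{t+1})\le x_{t+1}+\lambda^t .$$
Between these two periods only one meeting affects $X$, and it moves $X$ by at most $5\epsilon_t$. So $|X_t|\le C$. In particular, both $H$ and $L$ are possible ladder states.

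Measure continuation payoffs relative to choosing $j$ forever, in units of the total ladder stake. A continuation strategy from period $s\in\{t,t+1\}$ then yields
$$x_s\omega_H-(1-x_s)\omega_L,$$
up to an error of $O_s/(1-\beta)$. Here $\omega_H$ and $\omega_L$ are the expected discounted numbers of choices of $k$ in the two states. By (K2), replacing all future meetings by fair coin tosses changes these numbers by at most $C\sum_{s\ge t}\epsilon_s\le C\Lambda^5\lambda^t$.

After this replacement the problem is a stationary one-armed bandit. Let $\Phi(x)$ be the supremum of $x\omega_H-(1-x)\omega_L$ over its strategies that begin with $k$. For these strategies, $\omega_H$ and $\omega_L$ lie in $[1,1/(1-\beta)]$. So $\Phi$ is continuous, increases with slope at least two, and satisfies $\Phi(0)<0<\Phi(1)$. The best payoff from beginning with $j$ is $\beta\Phi(x)^+$. The difference $\Phi-\beta\Phi^+$ has slope at least $2(1-\beta)$ and a unique zero $x^*$, which does not depend on $u$.

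Optimality of $j$ in period $t$ gives $x_t\le x^*+C\Lambda^5\lambda^t$. Optimality of $k$ in period $t+1$ gives $x_{t+1}\ge x^*-C\Lambda^5\lambda^t$. Also $|x_{t+1}-x_t|\le5\epsilon_t$. Hence $X_t$ lies in an interval $J\subset[-C,C]$ of length at most $C\Lambda^5\lambda^t$. Given $t$ and $\kappa$, this interval depends on neither $u$ nor the history.

Suppose the agent has made $h\ge0$ draws on $k$. Then $X_t=2u+\xi_h$, where $\xi_h$ is determined by his class, the first $h$ draws on his list for $k$, and his meetings. These are independent of $u$. For fixed $\kappa$ and $h$, the probability that none of these $h$ draws is a prize and that $2u+\xi_h\in J$ is therefore at most $0.76^h|J|$. We now sum over $h$ and the two values of $\kappa$. In any class, clean departures have probability at most $C\Lambda^5\lambda^t$.

In a main class only large values of $h$ contribute. By the last column of the table and (7),
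$$|X_t|\ge\tfrac12\log\Lambda-3-h\log(1/\eta).$$
So $|X_t|\le C$ requires $h\ge h_0$, where $h_0\to\infty$ as $\Lambda\to\infty$. The bound improves to $C\,0.76^{h_0}\Lambda^5\lambda^t$.

(E) *Conclusion.* By (B.1), in every main class,
$$\Pr(a_t\ne a_\infty)\le C\big(\Lambda^4+0.76^{h_0}\Lambda^5\big)\lambda^t\le\tfrac12\Lambda^5\lambda^t$$
once $\Lambda$ is large. None of the requirements placed on $\Lambda$ depends on the sequence $(z_n)$, so it is legitimate to choose $\Lambda$ first.

In each fringe class, $\Pr(a_t\ne a_\infty)$ is at most a finite constant times $\lambda^t$, uniformly in $n$, $(m,q)$, and the optimal strategies. Choose positive fringe masses that add up to at most $\delta/4$, and so small that the mass-weighted sum of these constants is at most $\Lambda^5/2$. Averaging over classes gives $|P_t-P_\infty|\le\Lambda^5\lambda^t$. □
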